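\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{The Minimax Risk of Poisson Regression under Every Pattern of Covariates Missing Completely at Random}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Poisson regression with covariates that are missing completely at random and whose distribution is not modelled. For every arrangement of the missing entries, we give upper and lower bounds on the minimax Kullback-Leibler risk that differ only in constants, one of them in an exponent. With no complete cases and $n$ rows of each pattern, exactly three rates occur. The risk is of order $1/n$ if each covariate is shared by two patterns that together cover all covariates. Otherwise it is $n^{-\Theta(1/\log\log n)}$ if each pair of covariates is observed together, and it is bounded away from zero if some pair is not. An explicit moment estimator attains the upper bound. We also find the exact condition for the rate $1/n$ when the slopes are bounded away from zero.

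Key Words: Missing completely at random, Poisson regression, complete cases, minimax optimality.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much incomplete observations are worth in the standard generalized linear model (GLM) for counts. We consider covariates that are missing completely at random (MCAR), and we put no model on their distribution.

Regression with missing covariates is reviewed by Little (1992). Complete-case (CC) analysis is valid under MCAR, but it may use very few rows. Likelihood and imputation methods use all rows at the price of a model for the covariates. Zheng and Liu (2017), building on Zhang et al.\ (2016), sought to avoid both drawbacks by averaging the CC fit with fits of single blocks of covariates on all available rows. They proved that their weights are asymptotically as good as the best weights in Kullback-Leibler (KL) loss; see also Yuan et al.\ (2022). This compares the method only with other weighted averages. It also assumes that the complete cases are a fixed fraction of the sample, in which case CC analysis of a correct model already has the optimal rate. It leaves open how much any method can recover when complete cases are rare or absent.

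For the linear model much is known, because the normal equations involve two covariates at a time (Cesa-Bianchi et al., 2011). Risebrow and Berrett (2026) study optimal rates under blockwise and unstructured missingness. For nonlinear problems, the efficiency theory of Robins et al.\ (1994) and Berrett (2024) uses complete cases, and Kundu et al.\ (2019) use a reference sample of complete covariate vectors. Ray Choudhury et al.\ (2026) treat logistic regression with missing covariates without a model for their distribution. In learning theory, Bullins et al.\ (2016) proved impossibility results for the absolute and hinge losses, and Birkendorf et al.\ (1998) found a threshold at half of the attributes for decision lists.

We obtain one formula for the minimax KL risk of Poisson regression, valid for all patterns and all sample sizes. It has three consequences that we have not seen in earlier work. First, the parametric rate is attainable without any complete case, under a simple condition that is also necessary. Second, some designs identify the coefficients and yet allow no polynomial rate. Third, in those designs $n$ incomplete rows multiply the value of $m$ complete rows by $t^{\Theta(1/\log\log t)}$, where $t=n/m$ is large.

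Some of our tools are classical. Multiplying a count by the exponential of minus a linear predictor appears in Mullahy (1997). Polynomial approximation and moment matching follow Lepski et al.\ (1999), Cai and Low (2011) and Wu and Yang (2016), and the scale $\log n/\log\log n$ is familiar from Poisson demixing (Hengartner, 1997). The new steps are an estimating equation in which the approximation error cancels exactly between two patterns, and a construction that matches a different number of moments in each of many overlapping patterns.

Section 2 sets up the model. Section 3 defines the estimator, and Section 4 states its optimality. Section 5 works out several designs, and Section 6 concludes. All proofs are in the appendix.

\section{Model framework and available cases}

Let $(x,y)$ satisfy
\begin{equation}
y\mid x\sim \mathrm{Poisson}(e^{\theta(x)}),\qquad \theta(x)=\beta^T\bar x,
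\end{equation}
where $x=(x_1,\ldots,x_K)^T$, $\bar x=(x_0,x^T)^T$ and $x_0=1$. The number $K\ge2$ is fixed, and $[K]=\{1,\ldots,K\}$. The rows of the data are independent copies of $(x,y)$. In each row we see $y$ and the covariates in a set $O\subset[K]$, the \emph{pattern} of the row. Under MCAR the patterns are independent of all the copies of $(x,y)$, so we condition on them.

For $A\subset[K]$, put
\[
N_A=1+\#\{\text{rows whose pattern contains }A\}.
\]
Thus $N_{[K]}-1$ is the CC sample size, and the numbers $N_{\{j\}}-1$ are the sample sizes of the single-block fits of Zheng and Liu (2017). A \emph{split at $j$} is a pair $(A,B)$ with
\[
A\cup B=[K],\qquad A\cap B=\{j\},
\]
labelled so that $N_A\ge N_B$. Let $\mathscr S_j$ be the set of splits at $j$.

\begin{description}
\item[Example] Let $K=3$, and let each of the following blocks have $n$ rows:
\[
X=\begin{pmatrix}
X_{11}&X_{12}&missing\\
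X_{21}&missing&X_{23}\\
missing&X_{32}&X_{33}
\end{pmatrix}.
\]
No row is complete, so $N_{[3]}=1$. The pair $(\{1,2\},\{1,3\})$ is a split at $1$ with $N_A=N_B=n+1$, and the other covariates have similar splits.
\end{description}

A predictor $\hat\theta(\cdot)$ need not be linear. We assess it by its KL loss at a new, fully observed covariate vector:
\begin{equation}
KL(\hat\theta)=2E_x\big[e^{\hat\theta(x)}-e^{\theta(x)}-e^{\theta(x)}\{\hat\theta(x)-\theta(x)\}\big].
\end{equation}
Zheng and Liu (2017) allow misspecification and evaluate the loss at the sample rows with missing entries set to zero. We assume (1) and use (2), which vanishes at the true regression function.

\section{Choice of Estimating Equations}

Suppose that $x\in[-1,1]^K$, that $\beta\in\mathscr B=[-L,L]^{K+1}$, and that the eigenvalues of $\Sigma=E\bar x\bar x^T$ are at least $\lambda>0$.

An unbiased estimator of $\theta$ based on $y$ would reduce the problem to linear regression. We have instead unbiased estimators of the powers of $e^\theta$, since $(y)_r=y(y-1)\cdots(y-r+1)$ has conditional mean $e^{r\theta}$. We therefore approximate the logarithm by a polynomial. Put $H=2(K+1)L$ and
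\begin{equation}
\pi_k(s)=H-\sum_{r=1}^k\frac{(1-e^{-H}s)^r}{r}=\sum_{r=0}^k\pi_{k,r}s^r,\qquad
\varepsilon_k(t)=t-\pi_k(e^t).
\end{equation}
With $\rho=1-e^{-2H}/2$, the error $\varepsilon_k$ is $O(\rho^k)$ on $[-H,H]$.

Given $(A,B)\in\mathscr S_j$ and a trial value $\gamma\in\mathscr B$, write $\gamma^T\bar x=a_\gamma+t_\gamma$, where
\[
a_\gamma=\sum_{i\in A\setminus B}\gamma_ix_i,\qquad t_\gamma=\gamma_0+\sum_{i\in B}\gamma_ix_i.
\]
Let $\mathbb P_A$ denote the average over the rows whose pattern contains $A\setminus\{0\}$, an empty average being zero. The $j^{th}$ estimating function is
\begin{equation}
\hat G_j(\gamma)=\mathbb P_A\Big[x_j\sum_{r=0}^k\pi_{k,r}(y)_re^{-ra_\gamma}\Big]
-\sum_{i\in B\cup\{0\}}\gamma_i\,\mathbb P_{\{i,j\}}[x_ix_j]
+\mathbb P_B\big[x_j\varepsilon_k(t_\gamma)\big].
\end{equation}
Each term can be computed from the rows that it averages. Replacing the averages by expectations gives
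\begin{equation}
G_j(\gamma)=E\big[x_j\{\pi_k(e^{\theta-a_\gamma})-\pi_k(e^{t_\gamma})\}\big].
\end{equation}
Since $\theta-a_\beta=t_\beta$, we have $G_j(\beta)=0$ exactly, whatever the degree $k$. A higher degree makes the first term of (4) noisier and the last term smaller, so it shifts the work from $B$ to $A$.

To balance the two terms, define for $t\ge1$
\[
\kappa(t)=\max\{k\ge1:k!\le t\},
\]
so that $\kappa(t)\sim\log t/\log\log t$ as $t\to\infty$. For each $j\in[K]$, choose the split that minimizes $\rho^{\kappa(N_A/N_B)}/N_B$, and take
\[
k=k_0+\lfloor\kappa(N_A/N_B)/2\rfloor,
\]
where $k_0$ is the smallest positive integer with $(K+1)\rho^{k_0}\le\lambda/2$. Define $\hat G_0$ by (4) with the multiplier $x_0$, using the split and degree chosen for $j=1$. With $\hat G=(\hat G_0,\ldots,\hat G_K)^T$, the estimator is
\begin{equation}
\hat\beta=\mathop{\rm argmin}_{\gamma\in\mathscr B}\|\hat G(\gamma)\|,\qquad \hat\theta(x)=\hat\beta^T\bar x.
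\end{equation}

\section{Minimax Optimality}

We use the following conditions. The third is needed only in Theorem 2.
\begin{description}
\item[Condition (C.1)] $x\in[-1,1]^K$ and $\beta\in\mathscr B$.
\item[Condition (C.2)] The smallest eigenvalue of $\Sigma$ is at least $\lambda$.
\item[Condition (C.3)] $|\beta_j|\ge l$ for all $j\in[K]$, where $0<l<L$.
\end{description}
Throughout, $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $K$. This restriction is used only in the lower bounds. Positive constants $c$ and $C$, and those implicit in $\asymp$ and $\Theta$, depend only on $K,L,\lambda$ and, under (C.3), on $l$.

Let $R=\inf_{\hat\theta}\sup E\{KL(\hat\theta)\}$, where the supremum is over all coefficients and covariate distributions satisfying (C.1) and (C.2). For $a>0$, define
\begin{equation}
\Phi_a=\max_{i\ne j}\frac1{N_{\{i,j\}}}
+\max_{j\in[K]}\ \min_{(A,B)\in\mathscr S_j}\frac{\exp\{-a\,\kappa(N_A/N_B)\}}{N_B}.
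\end{equation}

\begin{theorem}
There are constants $c$ and $C$ such that, for every number of rows and every assignment of patterns to the rows,
\[
C^{-1}\Phi_C\le R\le C\,\Phi_c .
\]
The estimator (6) attains the upper bound. The same bounds hold for the loss $\|\hat\beta-\beta\|^2$.
\end{theorem}
\noindent\textbf{Proof.} See the appendix.

\medskip
The first term of (7) is the cost of estimating $\Sigma$, which is also paid in the linear model. The second term is the additional cost of the Poisson model. Its lower bound uses a slope close to zero. The next theorem determines exactly when excluding small slopes restores the parametric rate.

Let $\mathscr O$ be a family of proper subsets of $[K]$. Call $(O,O')\in\mathscr O^2$ a \emph{covering pair} if $O\cup O'=[K]$. Let $V\subset\mathbb R^K$ be spanned by the indicator vectors $1_O$, $1_{O'}$ and $1_{\{j\}}$, $j\in O\cap O'$, over all covering pairs. If there is no covering pair, $V=\{0\}$.

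\begin{theorem}
Let the data consist of $n$ rows of each pattern in $\mathscr O$, and let $R_*$ be the minimax risk under (C.1)--(C.3).
\begin{enumerate}
\item[(i)] If each pair of covariates lies in some pattern and $V=\mathbb R^K$, then $R_*\asymp1/n$.
\item[(ii)] If each pair of covariates lies in some pattern and $V\ne\mathbb R^K$, then $C^{-1}e^{-C\kappa(n)}\le R_*\le Ce^{-c\kappa(n)}$.
\item[(iii)] If some pair of covariates lies in no pattern, then $R_*\asymp1$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See the appendix.

\section{Study of particular designs}

In this section we evaluate (7) for several designs. Suppose first that there are $n$ rows of each pattern in $\mathscr O$ and $m$ complete rows, $0\le m\le n$. Call covariate $j$ \emph{linked} if $j\in O\cap O'$ for some covering pair.

We have $N_A\asymp n$ when $A$ is contained in a member of $\mathscr O$, and $N_A=m+1$ otherwise. A linked covariate therefore has a split with $N_B\asymp n$. For an unlinked covariate $j$, every split has $N_B=m+1$, and the split $(\{j\},[K])$ has $N_A\asymp n$ if $j$ belongs to some member of $\mathscr O$. Since $e^{c\kappa(t)}\le Ct$, Theorem 1 gives Table 1.

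\begin{table}[h]
\begin{center}
\caption{Order of the minimax risk, with $t=(n+1)/(m+1)$.}
\medskip
\begin{tabular}{p{6.3cm}|c|c}
\hline\hline
Incomplete patterns & $m$ complete rows & $m=0$\\\hline
Every covariate is linked & $1/n$ & $1/n$\\\hline
Every pair is observed together, but some covariate is unlinked & $e^{-\Theta(\kappa(t))}/(m+1)$ & $n^{-\Theta(1/\log\log n)}$\\\hline
Some pair is never observed together & $1/(m+1)$ & $1$\\\hline
\end{tabular}
\end{center}
\end{table}

The example in Section 2 belongs to the first line. So does any design with three disjoint missing sets, such as the three-form design of Graham et al.\ (1996).

The example of Zheng and Liu (2017) has five blocks of covariates and the incomplete patterns $\{1,4,5\}$, $\{1,2,3,5\}$ and $\{1,2\}$. Blocks 2 and 4 meet only in complete rows, so it belongs to the last line. There, no number of incomplete rows improves the order $1/(m+1)$ of the minimax risk, whatever method is used.

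Next let $m=0$, and let $\mathscr O$ consist of all sets of $q$ covariates, where $2\le q<K$. The rate is $1/n$ if $q>K/2$. If $q\le K/2$, reaching a small risk $\epsilon$ requires $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ rows. Under (C.3), the boundary case $q=K/2$ moves to the rate $1/n$, because the indicators of the $q$-sets span $\mathbb R^K$.

Finally, let each entry of an $n\times K$ matrix be observed independently with probability $n^{-a}$, where $a>0$. Then $N_A=n^{(1-a|A|)_++o_p(1)}$. Every split has $|A|+|B|=K+1$, so
\[
R=n^{-(1-a\lceil(K+1)/2\rceil)_++o_p(1)}.
\]
With the complete cases alone, $K$ replaces $\lceil(K+1)/2\rceil$.

\section{Concluding Remarks}

For Poisson regression under MCAR, the available-case counts $N_A$ determine the minimax risk through (7). For the order of the risk, two patterns that cover all covariates and share $x_j$ can replace complete cases in the $j^{th}$ estimating equation. Without such a pair, more incomplete rows bring at most a subpolynomial gain.

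We have not determined the constant in the exponent of that gain, or the dependence on $K$ and $L$. The estimator uses higher factorial moments and so relies on the Poisson law. Its constants are not optimized, and we have not studied it numerically. Overdispersed counts and growing $K$ are natural next problems.

\section{Appendix}

Constants may change from line to line, and they do not depend on the degree $k$ unless we say so. For functions and operators, $\|\cdot\|_\infty$ denotes the supremum norm and the norm that it induces.

\subsection*{Proof of the upper bound in Theorem 1}

For $|t|\le H$, put $u=1-e^{t-H}$, so that $0\le u\le1-e^{-2H}<\rho$. Since $t=H+\log(1-u)$ and $du/dt=u-1$,
\begin{equation}
\varepsilon_k(t)=-\sum_{r>k}u^r/r,\qquad \varepsilon_k'(t)=u^k. \tag{A.1}
\end{equation}
Hence $\varepsilon_k$ and its first $K+1$ derivatives are bounded by $C\rho^k$ on $[-H,H]$. Also $\sum_r|\pi_{k,r}|\le H+2^{k+1}$.

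Both $\theta-a_\gamma$ and $t_\gamma$ lie in $[-H,H]$, and their difference is $\ell=(\beta-\gamma)^T\bar x$. By (5),
\[
G_j(\gamma)=E[x_j\ell]-E\big[x_j\{\varepsilon_k(t_\gamma+\ell)-\varepsilon_k(t_\gamma)\}\big].
\]
By (A.1), $G(\gamma)=(\Sigma-W_\gamma)(\beta-\gamma)$ for a matrix $W_\gamma$ with entries bounded by $\rho^{k_0}$. Thus $\|G(\gamma)\|\ge\lambda\|\gamma-\beta\|/2$ on $\mathscr B$. As $G(\beta)=0$ and $\|\hat G(\hat\beta)\|\le\|\hat G(\beta)\|$,
\begin{equation}
\|\hat\beta-\beta\|\le\frac4\lambda\sup_{\gamma\in\mathscr B}\|\hat G(\gamma)-G(\gamma)\|. \tag{A.2}
\end{equation}

For $S\subset\{0,\ldots,K\}$, let $\partial_S$ differentiate once in each $\gamma_i$, $i\in S$. Applying $\sup|f|\le(2L)^{-1}\int|f|+\int|f'|$ in each coordinate gives $\sup_{\mathscr B}|f|\le C\sum_S\int_{\mathscr B}|\partial_Sf|$ for smooth $f$. So each summand $g_\gamma$ in (4), averaged by its operator $\mathbb P_U$, satisfies
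\begin{equation}
E\sup_\gamma|\mathbb P_Ug_\gamma-Eg_\gamma|^2\le\frac C{N_U}\max_S\sup_\gamma E(\partial_Sg_\gamma)^2. \tag{A.3}
\end{equation}
This also holds for an empty average, where $N_U=1$. Moreover,
\[
E\{(y)_r^2\mid x\}=\sum_{s=0}^r\binom rs^2s!\,e^{(2r-s)\theta}\le C^rr!.
\]
Applying (A.3) to the three terms of (4) yields
\begin{equation}
E\sup_\gamma|\hat G_j-G_j|^2\le\frac{C^kk!}{N_A}+\max_{i\ne i'}\frac C{N_{\{i,i'\}}}+\frac{C\rho^{2k}}{N_B}. \tag{A.4}
\end{equation}
Write $\kappa=\kappa(N_A/N_B)$, so that $N_A\ge\kappa!\,N_B$. For $k=k_0+\lfloor\kappa/2\rfloor$, the ratio $C^kk!/\kappa!$ decays faster than any exponential in $\kappa$. The first and last terms of (A.4) are therefore at most $C\rho^\kappa/N_B$. By (A.2), $E\|\hat\beta-\beta\|^2\le C\Phi_c$ with $c=-\log\rho$. Finally, $KL(\hat\theta)\le C\|\hat\beta-\beta\|^2$ under (C.1). \hfill$\Box$

\subsection*{Tools for the lower bounds}

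\begin{lemma}
Consider two admissible models with linear predictors $\theta$ and $\theta'$. Suppose that both covariate distributions are at least as large as a measure $\nu$ with $\int(\theta-\theta')^2d\nu\ge c\delta^2$, and that the laws of the observed sample are within $1/2$ in total variation. Then the minimax risk is at least a constant times $\delta^2$, for either loss in Theorem 1.
\end{lemma}
\noindent\textbf{Proof.} The integrand in (2) is at least $(e^{\hat\theta/2}-e^{\theta/2})^2$. So for every predictor, the losses under the two models add up to at least a constant times $\delta^2$. The same is true of squared error, because the coefficient vectors differ by at least a constant times $\delta$. Integrate against the minimum of the two sample laws, which has mass at least $1/2$. \hfill$\Box$

\medskip
Fix $b>0$, an interval $I\subset[-1,1]$ and an integer $k\ge1$. There are functions $\varphi_0,\ldots,\varphi_{k-1}$ supported in $I$ with
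\begin{equation}
\int e^{sbt}\varphi_r(t)\,dt=1\{r=s\}\quad(0\le r,s<k),\qquad\|\varphi_r\|_\infty\le C^k. \tag{A.5}
\end{equation}
Indeed, let $P_h(w)=\sum_rP_{h,r}w^r$ be the orthonormal Legendre polynomials on $\{e^{bt}:t\in I\}$. Their coefficients and supremum norms are at most $C^{h+1}$. Integration against $\psi_r=\sum_{h<k}P_{h,r}P_h$ extracts the coefficient of $w^r$ from any polynomial of degree less than $k$. Take $\varphi_r(t)=be^{bt}\psi_r(e^{bt})$ on $I$.

For a bounded function $f$ on the cube and a set $M$ of coordinates, define
\[
\Lambda_{M,r}f=\int_{[-1,1]^M}f(x)\exp\Big(rb\sum_{i\in M}x_i\Big)dx_M,\qquad
\Pi_{M,r}f=\Big\{\prod_{i\in M}\varphi_r(x_i)\Big\}\Lambda_{M,r}f.
\]
The operator $\Lambda_{M,r}$ is defined for all $r\ge0$ and does not depend on $k$. For $M=\emptyset$ it is the identity. Given a family $\mathscr M$ of nonempty sets and $r<k$, put
\[
Q_r=\mathrm{Id}-\prod_{M\in\mathscr M}(\mathrm{Id}-\Pi_{M,r}).
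\]

\begin{lemma}
Let $0\le r,s<k$.
\begin{enumerate}
\item[(a)] All the $\Pi_{M,r}$ and $Q_r$ are commuting idempotents of norm at most $C^k$. Each $Q_r$ is a signed sum of products that have a factor $\Pi_{M,r}$ with $M\in\mathscr M$.
\item[(b)] $\Lambda_{M,r}Q_r=\Lambda_{M,r}$ for $M\in\mathscr M$.
\item[(c)] Let $r\ne s$. If $M'$ meets $M$, then $\Pi_{M',s}\Pi_{M,r}=0$. If $M'$ meets every member of $\mathscr M$, then $\Lambda_{M',s}Q_r=0$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} We have $\Pi_{M,r}=\prod_{i\in M}\Pi_{\{i\},r}$, and similarly for $\Lambda_{M,r}$. Operators on different coordinates commute. By (A.5), $\Lambda_{\{i\},s}\Pi_{\{i\},r}=1\{r=s\}\Lambda_{\{i\},r}$, and hence $\Pi_{\{i\},s}\Pi_{\{i\},r}=1\{r=s\}\Pi_{\{i\},r}$. Expanding $Q_r$, with $|\mathscr M|\le2^K$, gives (a) and (c). Part (b) follows from $\Lambda_{M,r}(\mathrm{Id}-\Pi_{M,r})=0$. \hfill$\Box$

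\medskip
The next lemma matches a different number of moments for each set. It also controls how visible the resulting perturbation is from every other set.

\begin{lemma}
Let $\mathscr M$ be a family of nonempty, pairwise intersecting subsets of $\{2,\ldots,K\}$, with positive integers $k_M$, $M\in\mathscr M$. For $M'\subset\{2,\ldots,K\}$, let $k^*(M')$ be the largest $k_M$ with $M\cap M'=\emptyset$, or $0$ if there is none. For every $\delta>0$ there is a bounded function $\eta(x_2,\ldots,x_K)$ such that the numbers
\[
d_{M,r}=\|\Lambda_{M,r}\{\eta+\tanh(r\delta)\}\|_\infty
\]
satisfy
\begin{enumerate}
\item[(a)] $d_{M,r}=0$ for $M\in\mathscr M$ and $r<k_M$;
\item[(b)] $d_{M',r}\le\delta\,C^{1+r+k^*(M')}$ for all $M'$ and all $r\ge0$.
\end{enumerate}
Here $C$ depends only on $K$ and $b$.
\end{lemma}
\noindent\textbf{Proof.} We work in stages $h=0,1,\ldots$. Let $J_0=\{0\}$ and $J_h=\{2^{h-1},\ldots,2^h-1\}$ for $h\ge1$. At stage $h$, build the operators $Q_r^{(h)}$ with $I=[-1,1]$, $k=2^h$ and the family
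\[
\mathscr M_h=\{M\in\mathscr M:k_M>\min J_h\}.
\]
Starting from $\eta_{-1}=0$, put
\[
\eta_h=\eta_{h-1}-\sum_{r\in J_h}Q_r^{(h)}\{\eta_{h-1}+\tanh(r\delta)\}.
\]
Eventually $\mathscr M_h$ is empty and $\eta_h$ stops changing. Call its final value $\eta$. Lemma 2(a) gives $\|\eta_h\|_\infty+\delta\le C^{2^h}(\|\eta_{h-1}\|_\infty+\delta)$, so
\begin{equation}
\|\eta_h\|_\infty\le\delta\,C^{2^{h+1}}. \tag{A.6}
\end{equation}
By Lemma 2(c),
\begin{equation}
\Lambda_{M',r}\eta_h=\Lambda_{M',r}\eta_{h-1}\quad\text{if $r<\min J_h$ and $M'$ meets all members of $\mathscr M_h$.} \tag{A.7}
\end{equation}

Let $M\in\mathscr M$ and $r<k_M$, with $r\in J_h$. Then $M\in\mathscr M_h$, and $M$ meets every member of $\mathscr M$. Lemma 2(b) and (c) give $\Lambda_{M,r}\{\eta_h+\tanh(r\delta)\}=0$. By (A.7), later stages preserve this equality. This proves (a).

For (b), let $h$ be the last stage with $\min J_h\le\max\{r,k^*(M')\}$. Then (A.7) applies at all later stages, so $\Lambda_{M',r}\eta=\Lambda_{M',r}\eta_h$. Now use (A.6), together with $2^h\le1+2r+2k^*(M')$ and $\|\Lambda_{M',r}\|_\infty\le C^{1+r}$. \hfill$\Box$

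\subsection*{Proof of the lower bound in Theorem 1}

It suffices to bound $R$ from below by each term of (7) separately.

\medskip\noindent\emph{The first term.} Relabel so that the pair is $\{1,2\}$. Take independent variables $x_1$ uniform on $\{\pm1/8\}$, $x_3,\ldots,x_K$ uniform on $[-1,1]$, and $U$ with density $2\cos^2(\pi u)$ on $[-1/2,1/2]$. For $\sigma=\pm1$ and $0<\delta\le L$, put
\begin{equation}
x_2=U-\sigma\delta x_1/L,\qquad\beta=(0,\sigma\delta,L,\ldots,L)^T. \tag{A.8}
\end{equation}
Under both signs, the conditional density of $x_2$ is at least $2\cos^2(3\pi/8)$ on $[-1/4,1/4]$. This gives (C.2) for a suitable $\lambda_0$, and the measure $\nu$ of Lemma 1.

We have $\theta=L(U+x_3+\cdots+x_K)$, so the law of a row without $x_2$ does not depend on $\sigma$. Neither does the law of a row without $x_1$, because $\sigma x_1$ is distributed as $x_1$. The square root of the density of $U$ is Lipschitz on $\mathbb R$, and the two Poisson means at a given $x$ differ by $O(\delta)$. So the squared Hellinger distance for any remaining row is at most $C\delta^2$. There are fewer than $N_{\{1,2\}}$ such rows. Lemma 1 with $\delta^2=c/N_{\{1,2\}}$ gives $R\ge c/N_{\{1,2\}}$.

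\medskip\noindent\emph{The second term.} Relabel so that $j=1$. Let $b=\min(L,1/K)$, $0<\delta\le b$ and $\theta=\delta x_1+b(x_2+\cdots+x_K)$, so that $|\theta|\le1$. Take $\eta$ from Lemma 3, for a family to be chosen below, and suppose for now that $\|\eta\|_\infty\le1/2$.

On $\{\pm1\}\times[-1,1]^{K-1}\times\{0,1,\ldots\}$, let $P$ have density proportional to
\[
(1+x_1\eta)\,e^{y\theta}/y!.
\]
Let $P'$ be its image under $x_1\mapsto-x_1$. Both laws satisfy (1), with $\beta_1=\delta$ and $\beta_1=-\delta$ respectively. Both covariate densities are within absolute constant factors of the uniform density. This gives (C.2) and the measure $\nu$.

A row without $x_1$ has the same law under $P$ and $P'$. Consider a row whose missing set is $M\subset\{2,\ldots,K\}$. Both of its densities are at least $c^{1+y}/y!$. They differ by at most $C^{1+y}d_{M,y}/y!$, because
\[
(1+\eta)e^{y\delta}-(1-\eta)e^{-y\delta}=2\cosh(y\delta)\{\eta+\tanh(y\delta)\}.
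\]
Let $\chi^2_M$ be the chi-squared divergence for such a row. Put $y_M=k_M$ if $M\in\mathscr M$, and $y_M=0$ otherwise. By Lemma 3, there is $C_1\ge e$, depending only on $K$ and $L$, such that
\begin{equation}
\|\eta\|_\infty^2\le\delta^2C_1^{1+k^*(\emptyset)},\qquad
\chi_M^2\le\delta^2C_1^{1+k^*(M)}\sum_{y\ge y_M}\frac{C_1^y}{y!}. \tag{A.9}
\end{equation}
The first inequality is Lemma 3(b) with $M'=\emptyset$ and $r=0$, so it does not use the provisional bound on $\eta$.

We now choose $\delta$ and the family. With $C_0=4\log C_1$ and a small constant $c_0$, put
\[
\omega=\min_{(A,B)\in\mathscr S_1}\frac{\exp\{-C_0\kappa(N_A/N_B)\}}{N_B},\qquad\delta^2=c_0\,\omega.
\]
Write $N(M)=N_{[K]\setminus M}$, and let
\[
\mathscr M=\{M\subset\{2,\ldots,K\}:N(M)\omega\ge1\},\qquad k_M=2\kappa(N(M)\omega)+2.
\]

Suppose that $M\in\mathscr M$ and that $M'\subset\{2,\ldots,K\}$ is disjoint from $M$. Put $A=[K]\setminus M$ and $B=\{1\}\cup M$. These sets form a split at $1$ in one order or the other, and $\kappa\ge1$, so $\min(N_A,N_B)<1/\omega$. Since $N_A=N(M)$ and $B\subset[K]\setminus M'$, we obtain
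\begin{equation}
N(M')\le N_B<1/\omega\le N_A. \tag{A.10}
\end{equation}
In particular $M'\notin\mathscr M$. The members of $\mathscr M$ are therefore nonempty and pairwise intersecting, and Lemma 3 applies.

By (A.10), $(A,B)\in\mathscr S_1$ and $N_A/N_B\ge N(M)\omega$. The definition of $\omega$ then gives
\[
N(M')\omega\le N_B\,\omega\le\exp\{-C_0\kappa(N(M)\omega)\}\le C_1^{-k_M}.
\]
It follows that
\begin{equation}
N(M')\,\omega\,C_1^{k^*(M')}\le1\qquad\text{for all }M'\notin\mathscr M, \tag{A.11}
\end{equation}
where the case $k^*(M')=0$ holds by the definition of $\mathscr M$. Taking $M'=\emptyset$ in (A.11) and using (A.9) gives $\|\eta\|_\infty^2\le c_0C_1\le1/4$, as required. The same two displays give $N(M')\chi^2_{M'}\le Cc_0$ for $M'\notin\mathscr M$.

If $M\in\mathscr M$, then $k^*(M)=0$. With $h=k_M/2$, we have $N(M)\omega<h!$ and $(2h)!\ge(h!)^2$. So
\[
N(M)\chi_M^2\le Cc_0\,\frac{h!\,C_1^{2h}}{(2h)!}\le Cc_0.
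\]
Fewer than $N(M)$ rows have missing set $M$. The KL divergence between the two sample laws is thus at most $2^KCc_0$. For small $c_0$, Pinsker's inequality and Lemma 1 give $R\ge c\omega$. This completes the proof of Theorem 1. \hfill$\Box$

\subsection*{Proof of Theorem 2}

\emph{Part (iii).} Use (A.8) with $\delta=L$. Both models satisfy (C.3), and their observed laws coincide, so Lemma 1 applies. The upper bound is trivial.

\medskip\noindent\emph{Part (i).} The lower bound follows from Lemma 1 by changing the intercept by $cn^{-1/2}$.

For the upper bound, define $a_\gamma$ and $t_\gamma$ as in Section 3 for each ordered covering pair $(A,B)$. Let $\tilde G(\gamma)$ collect, over all these pairs, the quantities
\begin{align*}
&E\big[x_j\{\pi_k(e^{\theta-a_\gamma})-\pi_k(e^{t_\gamma})\}\big],\qquad j\in\{0\}\cup(A\cap B),\\
&\tfrac12E\big[\pi_k(e^{\theta-a_\gamma})^2-\pi_k(e^{t_\gamma})^2\big].
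\end{align*}
All of them vanish at $\beta$. In each, the first part has an unbiased estimator from pattern $A$, through factorial moments, and the second part has one from pattern $B$. For fixed $k$, (A.3) shows that the uniform error of these estimators has mean square $O(1/n)$.

Put $\Delta=\|\gamma-\beta\|$ and $\ell=(\beta-\gamma)^T\bar x$. By (A.1), the derivatives of $\pi_k(e^t)$ and $\pi_k(e^t)^2/2$ are $1+O(\rho^k)$ and $t+O(\rho^k)$. The two quantities above therefore equal
\[
E[x_j\ell]+O(\rho^k\Delta)\qquad\text{and}\qquad E[t_\gamma\ell]+O(\rho^k\Delta+\Delta^2).
\]
Because $V=\mathbb R^K$, each $\gamma_ix_i$ is a linear combination, with bounded coefficients, of the multipliers $x_j$ and $t_\gamma$ that appear here. If $\gamma$ satisfies (C.3), we may divide by $\gamma_i$ to obtain
\[
\lambda\Delta\le\|E[\bar x\ell]\|\le C\{\|\tilde G(\gamma)\|+\rho^k\Delta+\Delta^2\}.
\]
Fix $k$ large and $\Delta_0$ small. Then $\|\tilde G(\gamma)\|\ge c\Delta$ whenever $\Delta\le\Delta_0$.

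For a pilot estimator $\tilde\beta$, use (6) with the splits $(\{j\},[K])$ and a fixed degree $k'\ge k_0$. The last average in (4) is empty and contributes an error of at most $C\rho^{k'}$. Since each pair of covariates is observed, (A.2) and (A.3) give $\|\tilde\beta-\beta\|\le C\rho^{k'}+\zeta$, where $E\zeta^2=O(1/n)$ for fixed $k'$. Choose $k'$ with $C\rho^{k'}\le\Delta_0/4$. By Chebyshev's inequality, $\|\tilde\beta-\beta\|\le\Delta_0/2$ except with probability $O(1/n)$.

Now minimize the norm of the estimate of $\tilde G$ over those $\gamma\in\mathscr B$ that satisfy (C.3) and $\|\gamma-\tilde\beta\|\le\Delta_0/2$. Return $\tilde\beta$ if there are none. The argument for (A.2), together with the boundedness of the loss, gives risk $O(1/n)$.

\medskip\noindent\emph{Part (ii).} The upper bound follows from Theorem 1 and the splits $(\{j\},[K])$. We prove the lower bound in four steps.

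\medskip\noindent\emph{Step 1: a symmetry.} Take a nonzero $z\perp V$. After relabelling and scaling, $z_1=1=\max_i|z_i|$. Let $J$ be the support of $z$, and let $\mathscr M=\{[K]\setminus O:O\in\mathscr O\}$. Disjoint members $M,M'$ of $\mathscr M$ correspond to a covering pair, so
\begin{equation}
J\subset M\cup M',\qquad\sum_{i\in M}z_i=\sum_{i\in M'}z_i=0. \tag{A.12}
\end{equation}
No three members of $\mathscr M$ are pairwise disjoint, since two of them would omit $1\in J$.

Take $b=(l+L)/2$ and $I=[1/6,1/3]$, and form the operators $Q_r$, $r<k$, for $\mathscr M$. By Lemma 2(a) and (c), any product of three distinct $Q_r$ vanishes. So the operators $F_{rs}=Q_rQ_s$, $r<s$, are idempotents that annihilate one another. Their sum $F$ is an idempotent of norm at most $C^k$.

Each $F_{rs}$ is a signed sum of products that have a factor $\Pi_{M,r}\Pi_{M',s}$ with $M\cap M'=\emptyset$. By (A.12), every function in the range of $F$ is supported in
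\[
D=\{x\in[-1,1]^K:x_i\in I\text{ for all }i\in J\}.
\]
The map $\tau(x)=x-2x_1z$ is a linear involution that changes only $x_J$ and sends $D$ into the cube. It reverses the sign of $x_1$, and it preserves $\sum_{i\in M}x_i$ and $\sum_{i\in M'}x_i$ for disjoint $M,M'\in\mathscr M$. Let $f=1_D+1_{\tau(D)}$. The substitution $x\mapsto\tau(x)$ shows that $\Pi_{M,r}\Pi_{M',s}(x_1f)=0$. Hence
\begin{equation}
F(x_1f)=0. \tag{A.13}
\end{equation}

\medskip\noindent\emph{Step 2: the first density.} For $0<\delta\le1/k$, define
\[
g_{rs}=\frac{e^{s\delta x_1}-e^{r\delta x_1}}{(s-r)\delta},\qquad
\mathscr Tv=\sum_{r<s}F_{rs}(g_{rs}v).
\]
Since $|g_{rs}-x_1|\le Ck\delta$, we have $\|\mathscr Tv-F(x_1v)\|_\infty\le\delta C^k\|v\|_\infty$.

Take $\alpha=C_2^{-k}$ and $\delta=\alpha^2$, where $C_2$ is a large constant. The range of $F$ is a closed subspace, and $x_1\ge1/6$ on $D$. The map $v\mapsto\mathscr T(v/x_1)$, with $v/x_1=0$ outside $D$, sends this subspace into itself. It is within $1/2$ of the identity in norm, so it has an inverse of norm at most $2$. By (A.13), $\|\mathscr T(f+\alpha)\|_\infty\le\alpha C^k$. There is therefore a $v$ in the range of $F$ with
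\[
\mathscr T(v/x_1)=-\mathscr T(f+\alpha),\qquad\|v/x_1\|_\infty\le1/2.
\]
The function $p=f+\alpha+v/x_1$ satisfies $\alpha+\frac121_D\le p\le3$ and $\mathscr Tp=0$. Put $p_r=e^{r\delta x_1}p$. Applying $F_{rs}$ to $\mathscr Tp=0$ gives
\begin{equation}
Q_rQ_s(p_r-p_s)=0\qquad(0\le r,s<k). \tag{A.14}
\end{equation}

\medskip\noindent\emph{Step 3: the second density.} Let
\[
q=p+\sum_{s}Q_s(p_s-p)-\sum_{s<s'}Q_sQ_{s'}(p_s-p).
\]
For large $C_2$ we have $\|q-p\|_\infty\le\delta C^k\le\alpha$, so $q\ge\frac121_D$. Since triple products vanish, (A.14) gives
\[
Q_rq=Q_rp_r+\sum_{s\ne r}Q_rQ_s\{p_s-p_{\min(r,s)}\}=Q_rp_r.
\]
By Lemma 2(b), $\Lambda_{M,r}q=\Lambda_{M,r}p_r$ for $M\in\mathscr M$. With $\theta=b\sum_{i=1}^Kx_i$ and $\theta'=\theta+\delta x_1$, this says that
\begin{equation}
\mu_{M,r}:=\int(e^{r\theta}q-e^{r\theta'}p)\,dx_M=0\qquad(M\in\mathscr M,\ r<k). \tag{A.15}
\end{equation}

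\medskip\noindent\emph{Step 4: comparison of the models.} The case $r=0$ shows that $p$ and $q$ have the same integral. It lies between two positive constants that depend only on $K$. Normalize both densities, and consider the Poisson regressions $(q,\theta)$ and $(p,\theta')$. Both satisfy (C.1) and (C.3) for large $C_2$. Both densities are bounded below on $D$, which gives (C.2) and the measure $\nu$ of Lemma 1.

Use the expansion
\[
\frac{e^{-w}w^y}{y!}=\sum_{r\ge y}\frac{(-1)^{r-y}w^r}{y!\,(r-y)!}
\]
and sum over $y$. By (A.15), the total variation distance for a row with missing set $M$ is at most
\[
C\sum_{r\ge k}\frac{2^r\|\mu_{M,r}\|_\infty}{r!}\le\frac{C^k}{k!}.
\]
There are at most $2^Kn$ rows, and $n<(\kappa(n)+1)!$. With $k=2\kappa(n)+k_1$ and a large constant $k_1$, the two sample laws are within $1/2$ in total variation. Lemma 1 gives $R_*\ge c\,C_2^{-4k}\ge C^{-1}e^{-C\kappa(n)}$. \hfill$\Box$

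\section*{References}
\begin{description}
\item Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
\item Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., \& Simon, H. U. (1998). On restricted-focus-of-attention learnability of Boolean functions. \emph{Machine Learning, 30}, 89--123.
\item Bullins, B., Hazan, E., \& Koren, T. (2016). The limits of learning with missing data. \emph{Advances in Neural Information Processing Systems, 29}.
\item Cai, T. T., \& Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics, 39}, 1012--1041.
\item Cesa-Bianchi, N., Shalev-Shwartz, S., \& Shamir, O. (2011). Efficient learning with partially observed attributes. \emph{Journal of Machine Learning Research, 12}, 2857--2878.
\item Graham, J. W., Hofer, S. M., \& MacKinnon, D. P. (1996). Maximizing the usefulness of data obtained with planned missing value patterns. \emph{Multivariate Behavioral Research, 31}, 197--218.
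\item Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. \emph{Annals of Statistics, 25}, 917--928.
\item Kundu, P., Tang, R., \& Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. \emph{Biometrika, 106}, 567--585.
\item Lepski, O., Nemirovski, A., \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields, 113}, 221--253.
\item Little, R. J. A. (1992). Regression with missing X's: A review. \emph{Journal of the American Statistical Association, 87}, 1227--1237.
\item Mullahy, J. (1997). Instrumental-variable estimation of count data models. \emph{Review of Economics and Statistics, 79}, 586--593.
\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J., \& Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
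\item Risebrow, B. M., \& Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Robins, J. M., Rotnitzky, A., \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association, 89}, 846--866.
\item Wu, Y., \& Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory, 62}, 3702--3720.
\item Yuan, C., Wu, Y., \& Fang, F. (2022). Model averaging for generalized linear models in fragmentary data prediction. arXiv:2202.01947.
\item Zhang, X., Yu, D., Zou, G., \& Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. \emph{Journal of the American Statistical Association, 111}, 1775--1790.
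\item Zheng, M., \& Liu, Q. (2017). Model averaging for generalized linear model with covariates that are missing completely at random. arXiv:1710.09170.
\end{description}

\end{document}
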